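# How Much Averaging Does Parallel Block Coordinate Minimization Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the blocks of a convex function are minimized in parallel, the updates must be damped before they are added. The damping determines the guaranteed speedup. For general convex functions the known safe steps are $1/n$, for $n$ blocks, and $1/\chi$, where $\chi$ is the chromatic number of the graph of interacting blocks. This paper shows that the coloring bound can be exponentially far from optimal. We prove that the step $e^{-C\vartheta}(\log 2\chi)^{-C}$ is safe for every convex function, smooth or not, where $\vartheta$ is the Lovász relaxation of $\chi$ and $C$ is an absolute constant. Both factors are necessary, up to the value of $C$, although for quadratics the largest safe step is exactly $1/\vartheta$. On graphs with bounded $\vartheta$, parallel block minimization with backtracking therefore attains linear speedup over the serial randomized guarantee, up to a polylogarithmic factor. For almost all graphs, in contrast, the step $1/n$ is optimal up to logarithms.

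**Keywords:** Block coordinate minimization, Parallel methods, Additive Schwarz methods, Partial separability, Jensen's inequality, Lovász number.

## 1 Introduction

Parallel block coordinate minimization assigns the blocks $x_1,\dots,x_n$ of a convex objective $f$ to different workers. Each worker computes

$$\xi_i\in\arg\min_{t} f(x_1,\dots,x_{i-1},t,x_{i+1},\dots,x_n),\tag{1}$$

and reports the decrease $\Delta_i\ge0$ that this change alone would produce. Applying all the changes at once may increase $f$, so a coordinator moves only a fraction $s$ of the way along $v=\xi-x$. In the method of Calafiore [2], $s$ is reduced by backtracking until

$$f(x+sv)\le f(x)-s\sum_{i=1}^n\Delta_i.\tag{2}$$

The method needs no derivatives and no Lipschitz constants. Its analysis uses only the fact that Jensen's inequality gives (2) for $s=1/n$. At that step, however, $n$ workers are guaranteed no more than the average gain of a single worker. The basic question is when a much longer step is certain to be accepted.

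The existing answers depend on what is assumed about $f$. If $f$ is a sum of *convex* terms that each involve at most $\omega$ blocks, Jensen's inequality applies termwise and gives $s=1/\omega$. This is the setting of Richtárik and Takáč [14]. For quadratics, and for gradient steps based on a quadratic upper model, the step is governed by a spectral radius, as in [1]. Neither argument covers a general convex function with a sparse Hessian, since such a function need not split into convex terms with the same sparsity [4].

For these functions the standard tool is the coloring technique of domain decomposition [16]. Blocks that do not interact are merged, which gives $s=1/\chi$. Inequality (2), for arbitrary block increments, is the strengthened convexity assumption in the theory of additive Schwarz methods for convex problems [11, 12], where it is verified by coloring. To our knowledge, no step beyond the (fractional) coloring bound was known for general convex functions.

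In this paper we determine the worst-case step in terms of $\chi$ and of the Lovász number $\vartheta$, whose reciprocal is the exact step for quadratics. Over all graphs with these two parameters bounded by $\vartheta\ge3$ and $\chi\ge3$, the largest safe step satisfies

$$\log\frac1s\ \asymp\ \min\{\log\chi,\ \vartheta+\log\log\chi\}.$$

For bounded $\vartheta$ the step is thus inverse polylogarithmic in $n$, while coloring may give only $n^{-c}$. At such a step, $x+sv$ lies far outside the convex hull of the points at which the workers' reports determine $f$. In the other direction, passing from quadratic to convex objectives can shrink the step from $1/\vartheta$ to $e^{-c\vartheta}$.

Two ingredients come from other fields. The random sets in the upper bound are produced by the hyperplane rounding of vector colorings of [6]. The lower bounds use the graphs of Frankl and Rödl [3], which we compare with the noise operator following an idea of Benabbas, Hatami and Magen described in [7]. What is new is the step inequality, the maximum principle that proves it, and the convex functions that show it is tight.

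Section 2 gives the definitions and states the main theorem. Section 3 proves the new step inequality, and Section 4 derives rates of convergence from it. Section 5 contains the lower bounds, and Section 6 concludes.

## 2 Setup and preliminaries

Let $f:\mathbb R^N\to\mathbb R$ be convex, with blocks $x_i\in\mathbb R^{n_i}$, and let $E_i$ be the injection of the $i$-th block into $\mathbb R^N$. Let $G$ be a graph on $\{1,\dots,n\}$ with at least one edge. We write $\mathbf 1_S$ for the indicator vector of a set $S$ and $\mathbf 1$ for the vector of ones. The letters $c,C$ denote positive absolute constants, and $O(\cdot)$ hides only absolute constants.

**Definition 1** The function $f$ has *pattern* $G$ if it is a sum of terms, each depending only on the blocks in one clique of $G$. The terms need not be convex.

For twice continuously differentiable $f$, this says that the $(i,j)$ block of the Hessian vanishes whenever $i\ne j$ are not adjacent.

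**Definition 2** The *damping number* $\sigma(G)$ is the smallest $\sigma\ge1$ such that, with $s=1/\sigma$,

$$f(x+sv)\le f(x)+s\sum_{i=1}^n\big(f(x+E_iv_i)-f(x)\big)\tag{3}$$

holds for all block sizes, all convex $f$ with pattern $G$, and all $x,v$.

By convexity, (3) then holds for every $s\in[0,1/\sigma(G)]$, and so does its special case (2).

### 2.1 Quadratics and colorings

Given $f$, $x$ and $v$, define for $t\in\mathbb R^n$

$$g(t)\doteq f\Big(x+\sum_it_iE_iv_i\Big)-f(x)-\sum_it_i\big(f(x+E_iv_i)-f(x)\big).\tag{4}$$

This function is convex, has pattern $G$, and vanishes at the origin and at the unit vectors. Consequently $g(\mathbf 1_I)=0$ for every independent set $I$. Inequality (3) says that $g(s\mathbf 1)\le0$.

Let $\vartheta(G)$ be the smallest $k>1$ for which there are unit vectors $u_1,\dots,u_n$ with $u_i^\top u_j=-1/(k-1)$ on every edge. It equals the Lovász number of the complement of $G$, it is computable by semidefinite programming, and it lies between the clique number and $\chi(G)$; see [6, 8]. By [8, Theorem 6], it is also the largest possible eigenvalue of a positive semidefinite matrix with unit diagonal that vanishes at non-adjacent pairs. The next proposition collects known facts.

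**Proposition 1** *If Definition 2 is restricted to quadratic functions, the resulting number is $\vartheta(G)$. In general, $\vartheta(G)\le\sigma(G)\le\chi(G)$.*

**Proof.** For quadratic $f$ we have $g(s\mathbf 1)=\frac s2(s\mathbf 1^\top H\mathbf 1-\operatorname{tr}H)$, where $H=\nabla^2g$ can be any positive semidefinite matrix that vanishes at non-adjacent pairs. Rescaling $H$ to unit diagonal shows that the supremum of $\mathbf 1^\top H\mathbf 1/\operatorname{tr}H$ is $\vartheta(G)$. For the last inequality, $\mathbf 1/\chi(G)$ is the average of the indicators of the color classes, at which $g$ vanishes. $\square$

### 2.2 Main result

**Theorem 1**

*(a) For every graph $G$,*
$$\sigma(G)\le e^{C\vartheta(G)}\big(\log2\chi(G)\big)^C.$$

*(b) For integers $k,q\ge3$, let $S(k,q)$ be the supremum of $\sigma(G)$ over all graphs with $\vartheta(G)\le k$ and $\chi(G)\le q$. Then*
$$c\min\{\log q,\,k+\log\log q\}\le\log S(k,q)\le C\min\{\log q,\,k+\log\log q\}.$$

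*(c) A fraction $1-o(1)$ of the graphs on $n$ vertices satisfy $\sigma(G)\ge cn/\log^5n$.*

For comparison with (c), almost all graphs have $\vartheta(G)=O(\sqrt n)$; see [5].

#### 2.2.1 Examples

Let $m$ be a multiple of $8$, and join two points of $\{\pm1\}^m$ when they differ in exactly $3m/4$ coordinates. Here $n=2^m$ and $\vartheta\le3$, and every independent set has at most $n^{1-c}$ vertices [3]. Thus $s\mathbf 1$ is a convex combination of indicators of independent sets only if $s\le n^{-c}$. Theorem 1 nevertheless permits $s=(\log n)^{-C}$.

Separable convex terms satisfy (3) for all $s\in[0,1]$. Hence the group Lasso, Ridge and Elastic Net objectives of [2] admit the step $1/\vartheta(G)$, where $G$ joins two groups whose regressor matrices are not orthogonal. If nonconvex fusion penalties between pairs of groups are added, with weights that keep the total convex, this argument fails and Theorem 1 applies instead.

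## 3 Steps beyond the coloring bound

This section proves Theorem 1(a). Write $\vartheta=\vartheta(G)\ge2$ and $\chi=\chi(G)$.

The idea is easiest to see when $g$ has only pairwise terms. For a random set $U$, the value $\mathbb E\,g(t\mathbf 1_U)$ depends only on the probabilities with which vertices and edges fall in $U$. Convexity lets us split $U$ in two, at the price of doubling $t$. A coloring keeps splitting the same sets until no edge is left. We may instead replace $U$ after each split by another random set with proportional statistics, and a small $\vartheta$ supplies replacements that are nearly bipartite. The proof below turns this freedom into a maximum principle.

### 3.1 Clique sums

Let $g$ be as in (4). For a set $Q$ of vertices put

$$g_Q(t)\doteq\sum_{S\subseteq Q}(-1)^{|Q\setminus S|}g(t_S),$$

where $t_S$ agrees with $t$ on $S$ and is zero elsewhere. Then $g=\sum_Qg_Q$. The term $g_Q$ is identically zero unless $Q$ is a nonempty clique, and it vanishes whenever one of its variables does. For $r\ge1$ define

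$$P_r(t_1,\dots,t_r)\doteq\sum_{(i_1,\dots,i_r)}g_{\{i_1,\dots,i_r\}}(t_1e_{i_1}+\dots+t_re_{i_r}),$$

where the sum runs over ordered cliques. Each $P_r$ is continuous and symmetric, and it vanishes when one argument is zero. Moreover, $P_r=0$ for $r>\vartheta$. The function $P_1$ is convex, with $P_1(0)=P_1(1)=0$.

For the rest of the section, suppose that $g(s\mathbf 1)>0$ for some $s\in(0,1]$. We must bound $s$ from below.

Let $\zeta$ be a subgradient of $g$ at $s\mathbf 1$. Then $\gamma\doteq\zeta^\top\mathbf 1\ge g(s\mathbf 1)/s>0$. Put $B\doteq-\min_{[0,1]}P_1\ge0$, and rescale $g$ so that

$$\gamma+B=1.$$

In particular, $|P_1|\le1$ on $[0,1]$. If $X\ge0$ is a bounded random vector whose coordinates all have the same mean, the subgradient inequality gives

$$\mathbb E\,g(X)\ge-\gamma s\ge-1.\tag{5}$$

For $M\ge1$ and $0<\tau\le1/2$, we say that $\mathcal P(M,\tau)$ holds if

$$|P_r(t)|\le M^re^{-r^2}\qquad\text{for all }r\ge1\text{ and }t\in[0,\tau]^r.$$

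A coloring gives a first bound of this type. We shall then reduce $M$ rapidly while reducing $\tau$ slowly.

**Proposition 2** *Property $\mathcal P(2\chi e^\vartheta,1/\vartheta)$ holds.*

**Proof.** Let $r\le\vartheta$ and $t\in[0,1/\vartheta]^r$. Draw distinct color classes $I_1,\dots,I_r$ uniformly at random, and put $X^S=\sum_{l\in S}t_l\mathbf 1_{I_l}$ for $S\subseteq\{1,\dots,r\}$. Convexity gives $g(X^S)\le0$, and (5) gives $\mathbb E\,g(X^S)\ge-1$. By inclusion and exclusion,

$$\sum_S(-1)^{r-|S|}\,\mathbb E\,g(X^S)=\frac{P_r(t)}{\chi(\chi-1)\cdots(\chi-r+1)}.$$

Hence $|P_r(t)|\le(2\chi)^r\le(2\chi e^\vartheta)^re^{-r^2}$. $\square$

### 3.2 Random sets with few cliques

**Proposition 3** *For every $b\ge1$ there are disjoint random vertex sets $Y^+,Y^-$ and a number $\delta\ge e^{-43b\vartheta}$ such that, for every clique $Q$ of size $a$,*

$$\mathbb P(Q\subseteq Y^+)=\mathbb P(Q\subseteq Y^-)=\delta^a\kappa_a,\qquad\mathbb P(Q\subseteq Y^+\cup Y^-)=\delta^a\pi_a.$$

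*The numbers $\kappa_a,\pi_a$ do not depend on $Q$, and*

$$\kappa_0=\kappa_1=1,\qquad\kappa_a\le e^{-ba(a-1)},\qquad1\le\pi_a\le e^{32ba}.$$

**Proof.** Let $\rho=1/(2\vartheta)$, and let $u_i$ be the vectors that define $\vartheta$. Put $Z_i=\sqrt{\rho(\vartheta-1)}\,u_i^\top\Gamma+\Gamma_i/\sqrt2$, where the vector $\Gamma$ and the scalars $\Gamma_i$ are independent and standard Gaussian.

On a clique of size $a\le\vartheta$, the covariance of $Z$ is $I-\rho\mathbf 1\mathbf 1^\top$. Its density relative to the standard Gaussian measure is

$$(1-a\rho)^{-1/2}\exp\Big(-\frac{\rho(\mathbf 1^\top z)^2}{2(1-a\rho)}\Big)\le\exp\Big(a\rho-\frac\rho2(\mathbf 1^\top z)^2\Big).\tag{6}$$

So every sign pattern $\epsilon\in\{\pm\}^a$ has probability $w(\epsilon)\le2^{-a}e^{a\rho}$. We claim that the all-positive pattern has probability

$$w_+\le2^{-a}e^{-\rho a(a-1)/30}.\tag{7}$$

For $a\ge10$, insert $(\mathbf 1^\top z)^2\ge a\mathbf 1^\top z-a^2/4$ in (6). For $0\le y\le1/4$ we have $\mathbb E\,e^{-y|\Gamma_1|}\le1-\sqrt{2/\pi}\,y+y^2/2\le e^{-2y/3}$. Taking $y=\rho a/2$ gives

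$$2^aw_+\le e^{a\rho+\rho a^2/8-\rho a^2/3}\le e^{-\rho a^2/10}.$$

For $a<10$ we use Slepian's inequality [15]: raising covariances while keeping the variances fixed does not decrease the probability that all coordinates are positive. Set to zero all covariances outside $\lfloor a/2\rfloor$ disjoint pairs. Each pair is positive with probability at most $\frac14-\frac{\arcsin\rho}{2\pi}\le\frac14e^{-2\rho/\pi}$. Thus $2^aw_+\le e^{-\rho(a-1)/\pi}$, and (7) follows.

Now take $L=\lceil60b\vartheta\rceil$ independent copies of $Z$, and let $\delta=2^{-L}$. Let $Y^+$ consist of the vertices that are positive in every copy, and $Y^-$ of those that are negative in every copy. Then $\kappa_a=(2^aw_+)^L$ and $\pi_a=\sum_\epsilon(2^aw(\epsilon))^L$. The bounds above give the upper estimates. Some pattern has $w(\epsilon)\ge2^{-a}$, so $\pi_a\ge1$. $\square$

### 3.3 Large cliques

**Proposition 4** *There is an absolute constant $r_0\ge33$ with the following property. If $\mathcal P(M,\tau)$ holds and $M\ge e^{45\vartheta}$, then $|P_r(t)|\le M^re^{-4r^2/3}$ for all $r\ge r_0$ and $t\in[0,\tau/2]^r$.*

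**Proof.** We may assume $33\le r\le\vartheta$. Apply Proposition 3 with $b=1$. Let $\nu$ be a finitely supported distribution on $[0,\tau/2]$, and write $P_a(\nu)$ for the mean of $P_a$ at $a$ independent samples from $\nu$.

Fix $y\in[0,e^{2r}]$. Give each vertex, independently, a value drawn from $\nu$ with probability $y/(\delta M)\le1$, and the value zero otherwise. Let $X^\pm$ be this vector with its entries outside $Y^\pm$ set to zero. Expanding over cliques gives

$$\mathbb E\,g(X^++X^-)=\sum_{a\ge1}c_ay^a,\qquad c_a=\frac{\pi_aP_a(\nu)}{M^aa!},\qquad|c_a|\le e^{32a-a^2}.$$

This sum is at least $-1$ by (5). By convexity it is at most

$$\tfrac12\mathbb E\,g(2X^+)+\tfrac12\mathbb E\,g(2X^-)\le\sum_{a\ge1}\frac{y^a\kappa_ae^{-a^2}}{a!}\le\sum_{a\ge1}\frac{e^{(2r+1)a-2a^2}}{a!}\le e^{r^2/2+O(r)}.$$

For $a>3r$ we have $|c_a|y^a\le e^{-a}$. So the polynomial $\sum_{a\le3r}c_ay^a$ is bounded in absolute value by $e^{r^2/2+O(r)}$ on $[0,e^{2r}]$.

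A polynomial of degree $d$ that is bounded by one on $[0,1]$ has coefficients of size at most $e^{O(d)}$, by interpolation at equally spaced nodes. Therefore $|c_r|e^{2r^2}\le e^{r^2/2+O(r)}$. Since $\pi_r\ge1$,

$$|P_r(\nu)|\le r!\,M^re^{-3r^2/2+O(r)}.$$

Finally, let $\nu_S$ be the empirical distribution of $(t_l)_{l\in S}$. The polarization identity reads

$$r!\,P_r(t)=\sum_{\emptyset\ne S\subseteq\{1,\dots,r\}}(-1)^{r-|S|}|S|^rP_r(\nu_S).$$

Hence $|P_r(t)|\le(2r)^rM^re^{-3r^2/2+O(r)}$, which proves the claim for large $r$. $\square$

### 3.4 A maximum principle

**Proposition 5** *Suppose that $\mathcal P(M,\tau)$ holds, that $K\ge r_0$, and that $Me^{-K/2}\ge K^{220\vartheta}$. Then $\mathcal P(Me^{-K/4},\tau/8)$ holds.*

**Proof.** Put $\eta=\tau/2$, write $|t|$ for the sum of the entries of $t$, and define

$$M_*\doteq\max_{r\ge1}\ \max_{t\in[0,\eta]^r}\Big(|P_r(t)|\,e^{r^2-K|t|/\eta}\Big)^{1/r}.\tag{8}$$

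It suffices to show that $M_*\le Me^{-K/2}$, because $K|t|/\eta\le rK/4$ on $[0,\tau/8]^r$. Suppose instead that $M_*>Me^{-K/2}$, and let $(r,t^*)$ attain the maximum.

*Location of the maximum.* Since $|P_1|\le1$ and $M_*>e$, we have $r\ge2$. If $r\ge r_0$, Proposition 4 gives $M_*\le Me^{-r/3}$, so that $r<3K/2$. In every case, then, $r\le2K$.

Property $\mathcal P(M,\tau)$ gives $|t^*|<r\eta/2$. After reordering, the two smallest entries of $t^*$ therefore satisfy $w\doteq t_1^*+t_2^*<\eta$. For $u\in[0,w]$ set

$$t(u)=(u,\,w-u,\,t_3^*,\dots,t_r^*),\qquad H(u)=\frac{P_r(t(u))}{|P_r(t^*)|}.$$

Then $H(0)=H(w)=0$ and $|H(t_1^*)|=1$. We shall show that $H$ is nearly convex and nearly nonnegative, which is incompatible with these values.

*A random vector that isolates $H$.* Let $\mu=400K^3\le K^5$. Apply Proposition 3 with $b=\log\mu$, and take independent copies $Y_1,\dots,Y_r$ of $Y^+$. Fix $u_0\in[0,w]$ and put

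$$\lambda_l=\frac{\mu e^{2r}}{M_*}\,e^{-Kt_l(u_0)/\eta},\qquad l=1,\dots,r.$$

These numbers satisfy $r\lambda_l/\delta\le2K\mu e^{2\vartheta}\mu^{43\vartheta}/M_*\le K^{220\vartheta}/M_*\le1$.

Each vertex independently draws a uniform label $l\in\{1,\dots,r\}$. It keeps the label if it belongs to $Y_l$ and an independent coin of probability $r\lambda_l/\delta$ succeeds. Let $X_i(u)=t_l(u)$ if vertex $i$ keeps the label $l$, and let $X_i(u)=0$ if it keeps no label.

The vector $X(u)$ is affine in $u$, and its coordinates have equal means. So $u\mapsto\mathbb E\,g(X(u))$ is convex, and it is at least $-1$ by (5). Expanding over cliques,

$$\mathbb E\,g(X(u))=\sum_{a\ne0}P_{|a|}\big(t(u)^{[a]}\big)\prod_{l=1}^r\frac{\lambda_l^{a_l}\kappa_{a_l}}{a_l!}.\tag{9}$$

Here $a$ runs over $r$-tuples of nonnegative integers, and $t^{[a]}$ lists each $t_l$ exactly $a_l$ times.

The term $a=(1,\dots,1)$ in (9) equals $e^{r^2}\mu^rH(u)$. If $|u-u_0|\le\eta/K$, then (8) gives, for every $a$,

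$$\big|P_{|a|}(t(u)^{[a]})\big|\prod_l\lambda_l^{a_l}\le\mu^{|a|}e^{2r|a|-|a|^2}e^{|a_1-a_2|}\le e^{r^2}\mu^r\prod_l\mu^{a_l-1}e^{|a_l-1|}.$$

Also $\kappa_j\le\mu^{-2(j-1)}$ for $j\ge2$. After division by $e^{r^2}\mu^r$, the remaining terms of (9) therefore have total absolute value at most

$$\Big(1+\frac e\mu+\sum_{j\ge2}\Big(\frac e\mu\Big)^{j-1}\Big)^r-1\le e^{9r/\mu}-1\le\frac{0.09}{K^2}.$$

Thus, within distance $\eta/K$ of any $u_0$, the function $H$ differs by at most $0.09/K^2$ from a convex function that is at least $-\mu^{-r}$. In particular $H>-1$, so $H(t_1^*)=1$. Moreover,

$$H(u+d)+H(u-d)-2H(u)\ge-\frac{0.36}{K^2}\tag{10}$$

whenever $0\le d\le\eta/K$ and $u\pm d\in[0,w]$.

*The contradiction.* The function $\tilde H(u)=H(u)-u(w-u)/\eta^2$ vanishes at both endpoints. It attains a maximum of at least $3/4$ at an interior point $u_1$. Let $d=\min\{\eta/K,u_1,w-u_1\}$.

If $d=\eta/K$, then (10) shows that the second difference of $\tilde H$ at $u_1$ is at least $1.64/K^2$, which is impossible at a maximum. Otherwise one of $u_1\pm d$ is an endpoint, and the second difference is at most $-3/4$. This contradicts (10). $\square$

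### 3.5 Proof of Theorem 1(a)

Start from Proposition 2 and write $\ell=\log M$, so that initially $\ell=\ell_0\doteq\vartheta+\log2\chi$. As long as $\ell\ge440r_0\vartheta$, apply Proposition 5 with

$$K=\min\{\ell,\ e^{\ell/(440\vartheta)}\}.$$

This is allowed, since $K\ge r_0$ and $K/2+220\vartheta\log K\le\ell$. Each application lowers $\ell$ by $K/4$ and divides $\tau$ by $8$.

Applications with $K=\ell$ multiply $\ell$ by $3/4$, so there are $O(\log\ell_0)$ of them. In each of the others, the integer $j=\lfloor\ell/(440\vartheta)\rfloor$ is at most $\log\ell_0$, and $\ell$ drops by at least $e^j/4$. A given $j$ therefore occurs at most $1+1760\vartheta e^{-j}$ times. After $O(\vartheta+\log\ell_0)$ applications in total, we obtain $\mathcal P(M,\tau)$ with

$$M=e^{440r_0\vartheta},\qquad1/\tau\le e^{C\vartheta}(\log2\chi)^C.$$

Suppose now that $s\le\tau^2/(4M^2)$, and let $\lambda=2s/\tau$, so that $\lambda M\le1$. Let the $X_i$ be independent, equal to $\tau$ with probability $\lambda$ and to zero otherwise. Convexity of $P_1$ and $\tau\le1/2$ give $P_1(\tau)\le-\tau B$. By the subgradient inequality and Jensen's inequality,

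$$s\gamma<g(2s\mathbf 1)\le\mathbb E\,g(X)=\sum_{r\ge1}\frac{\lambda^r}{r!}P_r(\tau,\dots,\tau)\le-2sB+(\lambda M)^2\le-2sB+s.$$

This contradicts $\gamma+B=1$. Hence $g(s\mathbf 1)>0$ forces $s>\tau^2/(4M^2)$, and $\sigma(G)\le4M^2/\tau^2$. $\square$

## 4 Rate of convergence

Consider the algorithm of [2, Section 3.2.2] with uniform weights and backtracking parameter $\beta\in(0,1)$:

1. Solve the $n$ problems (1) in parallel, obtaining $v$ and $\Delta_1,\dots,\Delta_n$.
2. Try $s=1,\beta,\beta^2,\dots$ until (2) holds. If $s$ falls below $1/n$, take $s=1/n$.
3. Replace $x$ by $x+sv$ and return to 1.

If $f$ has pattern $G$, every accepted step is at least $\beta/\sigma(G)$. The algorithm does not need to know $G$.

**Assumption 1** *The function $f=\psi+\sum_i\varphi_i(x_i)$ has pattern $G$. The functions $\psi$ and $\varphi_i$ are convex, $\psi$ is differentiable, and $\nabla_i\psi$ is $L_i$-Lipschitz in $x_i$, with $L_i>0$. The set $S_0=\{x:f(x)\le f(x(0))\}$ is bounded.*

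Let $D(x)$ be the distance from $x$ to the set of minimizers in the norm $\|h\|_L^2=\sum_iL_i\|h_i\|^2$. Let $f^*$ be the optimal value, and let $R^2$ be the larger of $\max_{S_0}D^2$ and $f(x(0))-f^*$.

**Proposition 6** *Under Assumption 1, with $\sigma=\sigma(G)$, the iterates satisfy*

$$f(x(j))-f^*\le\frac{2\sigma R^2}{\beta j},\qquad j\ge1.$$

*If also $f-f^*\ge\frac\mu2D^2$ on $S_0$ for some $\mu\in(0,1]$, then*

$$f(x(j))-f^*\le\Big(1-\frac{\beta\mu}{4\sigma}\Big)^j\big(f(x(0))-f^*\big).$$

**Proof.**The argument is the standard one; compare [13]. Let $d=f(x)-f^*$. Summing the quadratic upper models of the $n$ blocks, and then using convexity, gives for $t\in[0,1]$

$$\sum_i\Delta_i\ge f(x)-\min_y\Big(f(y)+\tfrac12\|y-x\|_L^2\Big)\ge td-\tfrac12t^2D(x)^2.$$

One iteration decreases $d$ by at least $(\beta/\sigma)\sum_i\Delta_i$. Taking $t=d/R^2$ shows that $1/d$ increases by at least $\beta/(2\sigma R^2)$. Under the growth condition, taking $t=\mu/2$ gives $\sum_i\Delta_i\ge\mu d/4$. $\square$

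The linear rate of [2, Proposition 4], and the bounds for serial randomized block updates in [13], have $n$ where these bounds have $\sigma$. For bounded $\vartheta(G)$, Theorem 1 thus replaces $n$ by $(\log n)^{O(1)}$.

## 5 Lower bounds on the damping

Call a step $s\in(0,1]$ *too long* for $G$ if there is a convex $f:\mathbb R^n\to\mathbb R$ with scalar blocks and the following properties:

- $f$ is a sum of terms on the vertices and edges of $G$;
- at $x=0$, each problem (1) has the unique solution $\xi_i=1$;
- $f(s\mathbf 1)>f(0)$.

In that case $\sigma(G)>1/s$. More strongly, every step of length at least $s$ increases the objective.

We can mollify such an $f$ and add a small multiple of $\|x\|^2$. This preserves the pairwise form and changes the block minimizers arbitrarily little. The step $s$ therefore also increases some infinitely differentiable, strongly convex objective with pattern $G$.

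In this section $\langle y,z\rangle=\frac1n\sum_iy_iz_i$, norms are normalized in the same way, and $|S|$ is the *fraction* of vertices in $S$. Products and powers of vectors are taken entrywise. The matrix $A$ is the adjacency matrix divided by a number $d>0$, and $e(S,S')=\langle\mathbf 1_S,A\mathbf 1_{S'}\rangle$.

### 5.1 Pseudorandom patterns

**Proposition 7** *Let $0<\varepsilon\le1/20$, $0<\alpha\le1$ and $\gamma>0$. Suppose that*

*(i) $\big|e(S,S')-|S||S'|\big|\le\varepsilon\max\{|S|,\alpha\}\max\{|S'|,\alpha\}$ for all $S,S'$;*

*(ii) $e(S,S')\le\gamma|S'|$ whenever $S\subseteq S'$ and $|S|\le\alpha$.*

*Then every $s\in(0,1]$ with $s^{1+40\varepsilon}\ge\gamma/\varepsilon^2$ is too long for $G$.*

**Proof.** Put $\delta=10\varepsilon$. We first show that, for every set $W$ and every $y$ supported on $W$,

$$\langle y,Ay\rangle+\delta\langle y^2,A\mathbf 1_W\rangle+\frac{4\gamma}\delta\|y\|^2\ge0.\tag{11}$$

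Let $\lambda\ge0$ be the largest number such that $|y_i|\ge\lambda$ on a fraction at least $\alpha$ of the vertices. Let $\tilde y$ be $y$ clipped to $[-\lambda,\lambda]$. Then

$$\tilde y=\int_0^\lambda\big(\mathbf 1_{\{y>t\}}-\mathbf 1_{\{y<-t\}}\big)\,dt,$$

and the sets $S_t=\{i:|y_i|>t\}$ have $|S_t|\ge\alpha$ for $t<\lambda$. For given $t,t'$, apply (i) to the four pairs of signed level sets. The total error is at most $4\varepsilon|S_t||S_{t'}|\le5\varepsilon\,e(S_t,S_{t'})$. Integration gives

$$\langle\tilde y,A\tilde y\rangle\ge\langle\mathbf 1,\tilde y\rangle^2-5\varepsilon\langle|\tilde y|,A|\tilde y|\rangle\ge-\frac\delta2\langle y^2,A\mathbf 1_W\rangle.$$

Clipping affects only the edges that touch $U=\{i:|y_i|>\lambda\}$, and $|U|<\alpha$. By (ii), every subgraph formed by such edges has average degree at most $2\gamma d$. Repeatedly removing a vertex of smallest degree orients these edges with out-degrees at most $2\gamma d$. On an edge $i\to j$ inside $W$,

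$$2|y_iy_j-\tilde y_i\tilde y_j|\le2|y_iy_j|\le\frac2\delta y_i^2+\frac\delta2y_j^2.$$

Summing over these edges and dividing by $nd$ completes the proof of (11).

Now let $a=1/(1-\delta)\le2$ and $b=4\gamma/\delta^2$, and define

$$F(x)=\tfrac12\langle z,Az\rangle+b\langle\mathbf 1,z\rangle,\qquad z_i=(x_i)_+^a.$$

This function is continuously differentiable. Suppose that no $x_i$ is zero, and put $y_i=ah_i/x_i$. The second derivative of $F$ in the direction $h$ is

$$\langle zy,A(zy)\rangle+\delta\langle zy^2,Az\rangle+\delta b\langle z,y^2\rangle.\tag{12}$$

For fixed $y$, this is affine in each $z_i$, since $A$ has zero diagonal. By (11) it is nonnegative for $z\in\{0,1\}^n$. It is therefore nonnegative for all $z\in[0,1]^n$.

To obtain convexity everywhere, add $\Lambda\langle\mathbf 1,(x-\mathbf 1)_+^2+(x-\mathbf 1)_+^4\rangle$ to $F$. This contributes at least $\Lambda x_i^2h_i^2/n$ to the second derivative for each $x_i>1$. Up to the factor $1/(nd)$, an edge with $x_i>1\ge x_j$ contributes at least $-z_iy_i^2/\delta$ to (12). An edge with $x_i,x_j>1$ contributes at least $-z_i^2y_i^2-z_j^2y_j^2$. Since $z_iy_i^2\le z_i^2y_i^2\le4x_i^2h_i^2$ for $x_i>1$, a large $\Lambda$ absorbs these terms. The terms that involve no such coordinate form (12) with those $z_i$ replaced by zero. The modified $F$ is thus convex on $\mathbb R^n$.

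Put $f(x)=F(x)-ab\langle\mathbf 1,x\rangle$. At $x=0$, each block has the unique minimizer $1$. Condition (i) gives $\langle\mathbf 1,A\mathbf 1\rangle>1/2$, so

$$f(s\mathbf 1)-f(0)>\tfrac14s^{2a}-2bs.$$

The right side is nonnegative, because $2a-1\le1+40\varepsilon$ and $8b\le\gamma/\varepsilon^2$. $\square$

**Proof of Theorem 1(c).** Draw $G$ uniformly at random and take $d=n/2$. By Hoeffding's inequality and a union bound, the following holds with probability $1-o(1)$. For all sets of cardinalities $a\le b$, the number of adjacent ordered pairs between them is $ab/2+O(b\sqrt{a\log n})$.

This gives (i) with $\varepsilon=1/\log n$ and $\alpha=C\log^3n/n$. Condition (ii) holds with $\gamma=2\alpha$, since $e(S,S')\le2|S||S'|$. For $s\ge1/n$ we have $s^{40\varepsilon}\ge e^{-40}$. Hence some $s=O(\log^5n/n)$ is too long. $\square$

### 5.2 Patterns with small Lovász number

Fix integers $k\ge3$ and $p\ge1$, and put $\rho=1/(k-1)$. Let $m$ be a large multiple of $4(k-1)$, so that $D=(1+\rho)m/2$ is an even integer.

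The vertices of $G_{k,p}$ are the points of $\{\pm1\}^m$ with an even number of negative entries. Two vertices are adjacent if they differ in exactly $D$ coordinates, at least one of which is among the first $p$. Adjacent vertices have inner product $-\rho m$, and the first $p$ coordinates define a coloring. Hence

$$\vartheta(G_{k,p})\le k,\qquad\chi(G_{k,p})\le2^p.$$

Take $d=\binom mD$. The row sums of $A$ then lie in $[1-2^{-p},1]$.

**Proposition 8** *If $m$ is large enough, there is a matrix $T$ with $\|A-T\|\le2^{1-p}$ such that $\|Ty\|\le2\|y\|_{1+\rho^2}$ for all $y$, and, for all $S,S'$,*

$$4w^{1+2\rho}\le\langle\mathbf 1_S,T\mathbf 1_{S'}\rangle\le4w^{1-\rho},\qquad w=|S||S'|/4.\tag{13}$$

**Proof.** Let $u'$ be obtained from $u$ by flipping each coordinate independently with probability $(1+\rho)/2$. Extend $y$ by zero to the whole cube, and put $Ty(u)=2\,\mathbb E\,y(u')$.

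We use three forms of hypercontractivity on the whole cube; see [9] and [10, Chapters 9 and 10]. The map $y\mapsto\mathbb E\,y(u')$ is a contraction from $L^{1+\rho^2}$ to $L^2$. If $u$ is uniform and two sets have measures with product $w$, then the probability that $u$ lies in the first and $u'$ in the second is at least $w^{1/(1-\rho)}$ and at most $w^{1/(1+\rho)}$. Renormalizing to the even half of the cube gives the stated bounds on $T$.

Let $A_0$ be the matrix $A$ without the restriction on the first $p$ coordinates. Then $\|A-A_0\|\le2^{-p}$. The monomials of degree $j\le m/2$ span the functions on the vertex set, and they are eigenvectors of both $T$ and $A_0$.

The eigenvalue of $T$ is $(-\rho)^j+(-\rho)^{m-j}$. That of $A_0$ is $\mathbb E(-1)^X$, where the hypergeometric variable $X$ counts the flips among $j$ given coordinates. For fixed $j$, both tend to $(-\rho)^j$ as $m\to\infty$. A hypergeometric variable is distributed as a sum of independent Bernoulli variables [17], so $|\mathbb E(-1)^X|\le e^{-2\operatorname{Var}X}\le e^{-3j/16}$. The convergence is therefore uniform in $j$, and $\|A_0-T\|\to0$. $\square$

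#### 5.2.1 The exponential factor

**Proposition 9** *For large $k$, some step $s=O(e^{-k/1200})$ is too long for $G_{k,k}$.*

**Proof.** We verify the conditions of Proposition 7 with $\varepsilon=1/20$ and $\alpha=2e^{-1/(200\rho)}$. By (13),

$$\big|\langle\mathbf 1_S,T\mathbf 1_{S'}\rangle-|S||S'|\big|\le8\rho\,w^{1-\rho}\log(1/w).$$

For $\rho\le1/4$, the right side increases on $(0,1/4]$. We may thus replace $w$ by $\bar w=\frac14\max\{|S|,\alpha\}\max\{|S'|,\alpha\}$. Since $\rho\log(1/\bar w)\le1/100$, the bound is at most $\bar w/10$. Passing from $T$ to $A$ adds at most $2^{1-k}\le\bar w/10$. This proves (i).

If $S\subseteq S'$ and $|S|\le\alpha$, then

$$e(S,S')\le\big(2|S|^{1-2\rho}+2^{1-k}\big)|S'|\le3\sqrt\alpha\,|S'|.$$

So (ii) holds with $\gamma=3\sqrt\alpha$, and $s=(400\gamma)^{1/3}$ is too long. $\square$

#### 5.2.2 The logarithmic factor

**Proposition 10** *For every integer $J\ge1$, the step $2^{-J}$ is too long for $G_{3,p}$ with $p=1000^J$.*

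**Proof.** For a set $W$, put $y_W=y\mathbf 1_W$ and $\mathcal E_W(y)=\frac1n\sum_{i,l\in W}A_{il}(y_i+y_l)^2$. We first claim that, if $0<\varepsilon\le1/8$ and $2^{1-p}\le\varepsilon^{37}$, then

$$\|Ay_W\|\le\varepsilon\|y_W\|+\varepsilon^{-21}\sqrt{\mathcal E_W(y)}.\tag{14}$$

We may assume $y=y_W$, $\|y\|=1$ and $\|Ay\|>\varepsilon$. Proposition 8 with $\rho=1/2$ gives $\|y\|_{5/4}\ge\varepsilon/4$. For $S=\{i:|y_i|>\varepsilon/8\}$, Hölder's inequality then gives $\varepsilon/8\le\|y_S\|_{5/4}\le|S|^{3/10}$.

Thus $y$ has constant sign on some $S'\subseteq S$ with $|S'|\ge\varepsilon^9$. By (13), $e(S',S')\ge|S'|^4/4-2^{1-p}\ge\varepsilon^{37}$. It follows that $\mathcal E_W(y)\ge\varepsilon^{41}$. Since $\|Ay\|\le1$, this proves (14).

We now build a hierarchy of terms, each of which repairs the nonconvexity of those below it. Let $s_j=2^{j-J}$, $\Lambda_0=2^{J+6}$ and $\Lambda_{j+1}=\Lambda_j^{87}$. For $x\ge0$ and $0\le j<J$, define

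$$F_j(x)=\frac1{2n}\sum_{i,l}A_{il}\Big[(x_i+x_l-s_j)_+^2-(x_i-s_j)_+^2-(x_l-s_j)_+^2\Big].$$

Define $F_J$ in the same way, but without the two subtracted terms. Put

$$F(x)=\tfrac12\|x\|^2+\sum_{j=0}^J\Lambda_jF_j(x).$$

On the nonnegative orthant, $F$ is continuously differentiable and piecewise quadratic. Each $F_j$ is nonnegative and nondecreasing in every coordinate.

Fix $x$ in the interior of a quadratic piece, and let $U_j=\{i:x_i>s_j\}$. Let $W_j=U_j\setminus U_{j+1}$ for $0\le j<J-1$, let $W_{J-1}=U_{J-1}$, and let $W_{-1}=\emptyset$.

Consider the second derivative of $F_j$ in a direction $y$, for $j<J$. Apart from the weight $A_{il}/n$, a pair that touches $U_j$ contributes at least $2y_iy_l$. A pair inside $W_{j-1}$ contributes $(y_i+y_l)^2$. All other pairs contribute nonnegative amounts. Therefore

$$y^\top\nabla^2F_j\,y\ge\mathcal E_{W_{j-1}}(y)-4\|Ay_{U_j}\|\,\|y\|.$$

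For the last term, $y^\top\nabla^2F_J\,y\ge\mathcal E_{W_{J-1}}(y)$.

The set $U_j$ is the disjoint union of $W_j,\dots,W_{J-1}$, and $\sum_{l\le j}\Lambda_l\le2\Lambda_j$. Hence

$$y^\top\nabla^2F\,y\ge\|y\|^2+\sum_{j=0}^{J-1}\Big(\Lambda_{j+1}\mathcal E_{W_j}(y)-8\Lambda_j\|Ay_{W_j}\|\,\|y\|\Big).$$

Apply (14) with $\varepsilon=\Lambda_j^{-2}$, which is allowed because $p\ge1+74(J+6)87^{J-1}$. Writing $\mathcal E=\mathcal E_{W_j}(y)$, the $j$-th summand is at least

$$\Lambda_j^{87}\mathcal E-8\Lambda_j^{43}\sqrt{\mathcal E}\,\|y\|-\frac8{\Lambda_j}\|y\|^2\ge-\frac{24}{\Lambda_j}\|y\|^2.$$

Since $\sum_j24/\Lambda_j\le48/\Lambda_0<1$, the function $F$ is convex on the orthant.

As $F$ is also nondecreasing, $f(x)=F(x_+)-\langle\mathbf 1,x\rangle$ is convex on $\mathbb R^n$. All the $F_j$ vanish at $te_i$ for $0\le t\le1$, so at $x=0$ each block has the unique minimizer $1$. Finally,

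$$f(s_0\mathbf 1)-f(0)\ge\tfrac14\Lambda_0s_0^2-s_0=15s_0>0.\qquad\square$$

**Proof of Theorem 1(b).** The upper bound follows from part (a) and Proposition 1. For the lower bound we have three estimates:

- A single edge gives $\log S(k,q)\ge\log2$.
- Proposition 9, with parameter $\min\{k,\lfloor\log_2q\rfloor\}$, gives $\log S(k,q)\ge c\min\{k,\log q\}-C$.
- Proposition 10, with the largest $J$ such that $1000^J\le\log_2q$, gives $\log S(k,q)\ge c\log\log q-C$.

The constant $C$ covers parameters too small for these propositions to apply. A suitable convex combination of the three estimates proves the claim. $\square$

## 6 Conclusions

We have determined, up to constants in the exponent, the worst-case damping that parallel block minimization needs for given Lovász and chromatic numbers. Sparsity and convexity together allow steps far beyond those obtained by coloring, and the backtracking rule of [2] finds such steps without any structural information. The Lovász number enters linearly for quadratics and exponentially for general convex functions. Since the upper bound uses only the restriction (4), it applies equally to corrections from overlapping subspaces.

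The results have three limitations. The constants in Theorem 1(a) are large, and the bound improves on coloring only when $\chi$ is exponentially larger than $\vartheta$. The lower bounds concern the length of a descent step, and do not by themselves bound the number of iterations. Finally, Theorem 1(b) is a worst-case statement over graphs, and we do not know how to compute or approximate $\sigma(G)$ for an individual graph.

## References

[1] J.K. Bradley, A. Kyrola, D. Bickson, and C. Guestrin. Parallel coordinate descent for $\ell_1$-regularized loss minimization. In *28th Int. Conf. on Machine Learning*, 2011.

[2] G.C. Calafiore. Parallel block coordinate minimization with application to group regularized regression. *Optimization and Engineering*, 17, 2016.

[3] P. Frankl and V. Rödl. Forbidden intersections. *Transactions of the American Mathematical Society*, 300:259–286, 1987.

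[4] A. Griewank and Ph.L. Toint. On the existence of convex decompositions of partially separable functions. *Mathematical Programming*, 28:25–49, 1984.

[5] F. Juhász. The asymptotic behaviour of Lovász' $\vartheta$ function for random graphs. *Combinatorica*, 2:153–155, 1982.

[6] D. Karger, R. Motwani, and M. Sudan. Approximate graph coloring by semidefinite programming. *Journal of the ACM*, 45(2):246–265, 1998.

[7] M. Kauers, R. O'Donnell, L.-Y. Tan, and Y. Zhou. Hypercontractive inequalities via SOS, and the Frankl–Rödl graph. In *ACM-SIAM Symposium on Discrete Algorithms*, 2014.

[8] L. Lovász. On the Shannon capacity of a graph. *IEEE Transactions on Information Theory*, 25(1):1–7, 1979.

[9] E. Mossel, R. O'Donnell, O. Regev, J.E. Steif, and B. Sudakov. Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami–Beckner inequality. *Israel Journal of Mathematics*, 154:299–336, 2006.

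[10] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge Univ. Press, 2014.

[11] J. Park. Additive Schwarz methods for convex optimization as gradient methods. *SIAM Journal on Numerical Analysis*, 58(3):1495–1530, 2020.

[12] J. Park. Additive Schwarz methods for convex optimization with backtracking. *ArXiv.org*, 2110.07172, 2021.

[13] P. Richtárik and M. Takáč. Iteration complexity of randomized block-coordinate descent methods for minimizing a composite function. *Mathematical Programming*, 144:1–38, 2014.

[14] P. Richtárik and M. Takáč. Parallel coordinate descent methods for big data optimization. *Mathematical Programming*, 156:433–484, 2016.

[15] D. Slepian. The one-sided barrier problem for Gaussian noise. *Bell System Technical Journal*, 41:463–501, 1962.

[16] A. Toselli and O. Widlund. *Domain Decomposition Methods: Algorithms and Theory*. Springer, 2005.

[17] V.A. Vatutin and V.G. Mikhailov. Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles. *Theory of Probability and Its Applications*, 27:734–743, 1982.
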